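# Gradient Noise Costs Prodigy and D-Adaptation a Factor $T^{\Theta(1/\log\log T)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** D-Adaptation and Prodigy set the learning rate from an online estimate of the distance to a solution. Their guarantees require exact gradients, and the stochastic case was left open when they were introduced. We settle it for the gradient descent form of both methods. With bounded stochastic subgradients, the unmodified methods converge on convex problems, and their worst-case error after $T$ steps at constant confidence is $T^{-1/2+\Theta(1/\log\log T)}$. They therefore attain the optimal exponent but lose more than any power of $\log T$. We also determine the loss as a function of the failure probability $\delta$, up to constants in the exponent. It becomes an inverse power of $\delta$ for small $\delta$. If only the second moment of the subgradients is bounded, the error can be as large as $e^{\Omega(\sqrt T)}$ with probability one half. Clipping, together with a larger constant in the denominator of the stepsize, removes these failures.

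## 1 Introduction

The best stepsize for a subgradient method is proportional to the unknown distance $D$ between the starting point and a solution. D-Adaptation (Defazio & Mishchenko, 2023) and Prodigy (Mishchenko & Defazio, 2024) compute a lower bound on $D$ at every step and use the largest bound found so far. With exact gradients, they are optimal up to logarithmic factors.

The proof that the estimate stays below $D$ applies convexity to every observed gradient, so it breaks down under noise. Defazio & Mishchenko (2023) list this among the limitations of their work and suggest that a high-probability extension may be possible. The analysis of Prodigy is also deterministic. To our knowledge, neither a convergence guarantee nor a counterexample is known for stochastic gradients, although this is the setting in which variants of these methods are mostly used.

Our starting point is an observation of Chezhegov et al. (2025). The denominator of the AdaGrad stepsize never forgets, so one unlikely sample slows down the entire run. This rules out polylogarithmic dependence on the confidence level, and clipping what enters the denominator restores it. In D-Adaptation and Prodigy, the *numerator* never forgets either. Any stretch of noise that resembles progress raises it permanently, and the larger steps then amplify the next such stretch. This leads to two questions:

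> *Do D-Adaptation and Prodigy converge with stochastic gradients?*
>
> *Do they remain optimal up to polylogarithmic factors?*

For bounded stochastic gradients, the answers are yes and no, respectively.

### 1.1 Our Contributions

- **Negative results.** On one-dimensional problems with i.i.d. convex Lipschitz losses, both methods lose a factor $T^{c/\log\log T}$ at constant confidence, a factor $\delta^{-c}$ at confidence $1-\delta$, and a factor $T^c$ in expectation. This happens even if they are initialized with the true distance. Under a moment bound alone, their worst-case error tends to infinity.

- **Matching upper bounds.** We prove the first stochastic convergence guarantees for the unmodified methods. They are dimension-free and match the high-probability lower bounds in $T$ and $\delta$ jointly, up to constants in the exponent of the loss. They also imply almost sure convergence.

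- **A repair by clipping.** With clipped gradients and one enlarged constant, the distance estimate stays below $2D$ with high probability. The dependence on $\delta$ is then logarithmic, even for heavy-tailed noise.

### 1.2 Preliminaries

We minimize a convex function $f$ on a Euclidean space. It has a minimizer $x^*$, and $f_*=f(x^*)$. A method starts from a point $x_0$ and a guess $d_0>0$. Throughout, $D$ is any number with $D\ge\max\{d_0,\|x_0-x^*\|\}$.

**Notation.** We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$, $a\wedge b=\min\{a,b\}$ and $\mathrm{clip}(g,\lambda)=\min\{1,\lambda/\|g\|\}g$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a horizon $T\ge1$ and $\delta\in(0,1/2]$, put
$$
\ell=\ln(4(T+1)),\qquad L=\ln\frac1\delta,\qquad \Psi=L+\frac{\ell}{\ln(2+\ell/L)}.
$$
Thus $\Psi=\Theta(\ln T/\ln\ln T)$ for constant $\delta$, and $\Psi=\Theta(\ln(1/\delta))$ for $\delta\le1/T$. Since $\Psi\ge c(L+\ln\ell)$, fixed powers of $\ell$ and $L$ can be absorbed into $e^{C\Psi}$.

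**Assumptions.** At step $k$ the oracle returns $g_k$. Let $\mathcal F_k$ be the history before this call, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Assumption 1.1.** For all $k$, $\mathbb E_kg_k\in\partial f(x_k)$.

We combine this with one of the next two assumptions.

**Assumption 1.2 (Bounded gradients).** For all $k$, $\|g_k\|\le G$ almost surely.

**Assumption 1.3 (Heavy tails).** For some $\alpha\in(1,2]$ and all $k$, $\mathbb E_k\|g_k\|^\alpha\le G^\alpha$.

### 1.3 Related Work

**Parameter-free stochastic optimization.** Other methods adapt to $D$ under noise at a polylogarithmic cost. These include coin betting (Orabona & Pál, 2016), stepsize bisection (Carmon & Hinder, 2022), and T-DoG (Ivgi et al., 2023). The last is the closest to our setting. Its stepsizes are deliberately damped to keep the iterates near $x^*$, and Ivgi et al. give a noiseless example on which the undamped DoG moves far away. D-Adaptation and Prodigy never overestimate $D$ without noise, so the instability studied here has a different source. Adaptation under heavy tails is treated by Zhang & Cutkosky (2022) and Liu & Zhou (2023). Carmon & Hinder (2024) prove lower bounds for all algorithms.

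**Failure of adaptive stepsizes.** Besides Chezhegov et al. (2025), lower bounds for AdaGrad are given by Liu (2026) and Ou & Wang (2026). One of our examples uses the standard device, also employed by Ou & Wang, of a misleading gradient made unbiased by a rare correction. In these works the numerator of the stepsize is not learned.

**Square-root boundaries.** The time at which a simple random walk first leaves $[-c\sqrt n,c\sqrt n]$ has finite mean for $c<1$ and infinite mean for $c=1$ (Blackwell & Freedman, 1964). At $c=1$ its tail has order $1/n$ (Breiman, 1967). We show that the distance estimate sits exactly on this critical boundary. Our increments depend on earlier crossings, so we prove the required tail estimates directly. One of them uses fourth-moment identities in the spirit of Chow et al. (1965).

## 2 Failure of D-Adaptation and Prodigy

Algorithm 1 combines Algorithm 2 of Defazio & Mishchenko (2023) and Algorithm 1 of Mishchenko & Defazio (2024), the latter with its default weights.

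> **Algorithm 1: D-Adaptation / Prodigy, gradient descent form**
>
> **Input:** $x_0$, $d_0>0$, $G>0$. For $k=0,1,\dots$:
>
> 1. Set $\omega_k=1$ for D-Adaptation and $\omega_k=d_k$ for Prodigy.
> 2. Set $b_k=\big(\omega_k^2G^2+\sum_{i\le k}\omega_i^2\|g_i\|^2\big)^{1/2}$ and $\eta_k=\omega_kd_k/b_k$.
> 3. Set $x_{k+1}=x_k-\eta_kg_k$.
> 4. Set $\hat d_{k+1}=\sum_{i\le k}\eta_i\langle g_i,x_0-x_i\rangle/\|x_{k+1}-x_0\|$, or $0$ if $x_{k+1}=x_0$.
> 5. Set $d_{k+1}=\max\{d_k,\hat d_{k+1}\}$.

Let $r_k=\|x_k-x_0\|$ and $V_k=\sum_{i<k}\eta_i^2\|g_i\|^2$. Expanding $r_k^2$ gives
$$
\hat d_k=\frac{r_k^2-V_k}{2r_k}.\tag{1}
$$
Define
$$
S_t=\sum_{k<t}\eta_k,\qquad \bar x_t=\frac1{S_t}\sum_{k<t}\eta_kx_k,\qquad \tau\in\arg\min_{1\le t\le T}\frac{d_t}{S_t}.
$$
We study both the final average $\bar x_T$ and the selected average $\bar x_\tau$. The deterministic theory uses similar selection rules to obtain logarithmic dependence on $D/d_0$.

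In the next two theorems, a *problem* is a function $f(x)=\mathbb EF(x,\xi)$ on $\mathbb R$ with convex sample losses and unique minimizer $0$. The oracle returns $g_k\in\partial F(x_k,\xi_k)$ for i.i.d. samples $\xi_k$. The methods use $x_0=d_0=G=1$.

**Theorem 2.1.** *There are absolute constants $c,T_0>0$ with the following property. For every $T\ge T_0$ and $\delta\in[e^{-\sqrt T},1/2]$, there is a problem with $1$-Lipschitz sample losses on which each of the two methods satisfies*
$$
\mathbb P\left\{\min_{t\in\{\tau,T\}}f(\bar x_t)-f_*\ge\frac{e^{c\Psi}}{\sqrt T}\right\}>\delta.
$$

*Sketch of the proof.* Take $f(x)=\max\{-x,\varepsilon x\}$ with $\varepsilon\asymp T^{-1/2}$ and gradients $\pm1$. The iterates behave like a reflected random walk with quadratic variation $V_k$. By (1), the estimate grows when this walk passes sufficiently far beyond $\sqrt{V_k}$. Measured on the time scale $\ln k$, the wait for each doubling of $d_k$ has a tail of order $1/s$. Hence $m$ doublings take time $O(m\ln m)$, and about $\ln T/\ln\ln T$ of them fit into the run. Requiring $\lceil L\rceil$ shorter runs to succeed in a row gives the dependence on $\delta$. A second example handles very small $\delta$. The full proof is in Appendix B. ∎

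**Theorem 2.2.** *Let $q\ge2$ and $T\ge160^q$. There is a problem with $\mathbb E_k|g_k|^q\le1$ on which each method satisfies, with probability at least $1/2$,*
$$
\tau=T\qquad\text{and}\qquad f(\bar x_T)-f_*\ge T^{-1}\exp\big(T^{1/q}/160\big).
$$

**Convergence in expectation.** Take $L=a\ell$ in Theorem 2.1, with a constant $a>0$ so small that $c/\ln(2+1/a)\ge2a$. Then $\delta e^{c\Psi}\ge T^a$. The worst-case expected error is therefore at least $T^{-1/2+a}$, even for bounded gradients.

**Nature of the examples.** The noise in Chezhegov et al. (2025) depends on time, whereas our samples are i.i.d. As usual in worst-case bounds, the problem depends on $T$. We have not optimized the constants, and we make no claim about the size of the effect at practical horizons.

## 3 New Upper Bounds

**Methods.** We first analyze Algorithm 1 as it stands. We then consider a clipped version with parameters $\lambda$ and $G'$. It runs Algorithm 1 with $G'$ in place of $G$ and with $\mathrm{clip}(g_k,\lambda)$ in place of $g_k$. Following Chezhegov et al. (2025), the clipped gradient is used in the accumulators as well as in the step.

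**Convergence results.** Our main upper bound is the following.

**Theorem 3.1 (Unmodified methods).** *Let Assumptions 1.1 and 1.2 hold, and let $T\ge1$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 satisfies $d_T\le De^{C\Psi}$ and*
$$
f(\bar x_\tau)-f_*\le\frac{GD\,e^{C\Psi}}{\sqrt T}\Big(\log_2\frac{2D}{d_0}\Big)^{\beta},
$$
*where $\beta=1$ for D-Adaptation and $\beta=1/2$ for Prodigy. On the same event,*
$$
f(\bar x_t)-f_*\le\frac{GD^2e^{C\Psi}}{d_0\sqrt t}\qquad\text{for all }1\le t\le T.
$$

Applying the last bound with $T=2^i$ and $\delta=i^{-2}$, and using the Borel–Cantelli lemma, gives the next statement.

**Corollary 3.2.** *Under Assumptions 1.1 and 1.2, almost surely $f(\bar x_t)-f_*\le(GD^2/d_0)\,t^{-1/2+C/\ln\ln t}$ for all sufficiently large $t$.*

**Theorem 3.3 (Methods with clipping).** *Let Assumptions 1.1 and 1.3 hold, and let $T\ge1$ and $\delta\in(0,1/2]$. Put $L_1=\ln(3/\delta)$, $\lambda=G(T/L_1)^{1/\alpha}$ and $G'=50\lambda L_1$. With probability at least $1-\delta$, the clipped version of either method satisfies $d_T\le2D$ and*
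$$
f(\bar x_\tau)-f_*\le CGD\Big(\frac{L_1}{T}\Big)^{1-1/\alpha}\log_2\frac{4D}{d_0}.
$$

**Discussion of the results.** For $d_0=D$, Theorems 2.1 and 3.1 show that the worst-case error at confidence $1-\delta$ is
$$
\frac{GD}{\sqrt T}\exp\left(\Theta\left(\ln\frac1\delta+\frac{\ln T}{\ln\big(2+\ln T/\ln(1/\delta)\big)}\right)\right).
$$
This holds for both methods and both outputs, for all large $T$ and all $\delta\in[e^{-\sqrt T},1/2]$. For $d_0<D$, the selected average keeps the dependence on $D/d_0$ known from the deterministic theory, including the square-root advantage of Prodigy. The lower bound separates both methods from T-DoG and stepsize bisection, whose losses are polylogarithmic.

Rates comparable to Theorem 3.3 are known for other algorithms (Zhang & Cutkosky, 2022; Liu & Zhou, 2023). Its purpose is to show that the estimate (1) can be kept once $T$, $\delta$ and a moment bound are available.

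**Why the estimate grows slowly.** High-probability proofs usually show by induction that the iterates stay within $O(D)$ of $x^*$. Here that statement is false. We show instead that each fourfold increase of $d_k$ consumes a heavy-tailed amount of $\ln b_k$. The tail is at least of order $1/s$, while only $O(\ln T)$ is available in total.

**Scope.** Our results concern the gradient descent forms. They do not cover the dual averaging, momentum or Adam variants.

## A Technical Details and Auxiliary Results

**Additional notation.** As is common for AdaGrad (Ward et al., 2020), we compare $\eta_k$ with a stepsize that does not depend on $g_k$. Define
$$
\tilde b_k^2=b_k^2-\omega_k^2\|g_k\|^2,\qquad \tilde\eta_k=\frac{\omega_kd_k}{\tilde b_k},\qquad w_k=\frac{\omega_kG}{\tilde b_k}.
$$
These three quantities are $\mathcal F_k$-measurable. Also put
$$
u_k=\frac{\omega_k\|g_k\|}{\tilde b_k},\qquad h_k=\ln(1+u_k^2)=\ln\frac{b_k^2}{\tilde b_k^2},\qquad R_k=\|x_k-x^*\|,\qquad Z_k=R_k^2-V_k.
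$$
We call $k$ a *record time* if $d_k>d_{k-1}$.

**Auxiliary results.** The first lemma holds for every trajectory.

**Lemma A.1.** *Suppose that $\|g_k\|\le G$ for all $k$.*

1. *We have $u_k\le w_k\le1$, $u_k^2\le1.45h_k$, $\tilde\eta_k\|g_k\|=d_ku_k$, $\eta_k^2\|g_k\|^2\le d_k^2h_k$, and $d_k/(G\sqrt{k+2})\le\eta_k\le\tilde\eta_k\le d_k/G$.*
2. *We have $r_k\le d_k+\sqrt{d_k^2+V_k}$, with equality at record times. Moreover, $d_{k+1}\le2d_k$ and $d_k\le\max\{d_0,\max_{i\le k}r_i/2\}$.*
3. *For $j\le k$,*
$$
\sum_{i=j}^kh_i\le\ln\frac{(k+2)d_k^2}{d_j^2},\qquad w_k^2\le\frac{d_k^2}{d_j^2}\exp\Big(-\sum_{i=j}^{k-1}h_i\Big).
$$
4. *For $t\le T$, we have $\sum_{k<t}d_kh_k\le2\ell d_t$, $V_t\le2\ell d_t^2$ and $r_t\le3\sqrt\ell\,d_t$.*
5. *We have $Z_{k+1}-Z_k=-2\tilde\eta_k\langle g_k,x_k-x^*\rangle+e_k$, where $|e_k|\le d_kR_ku_kh_k$.*

*Proof.* Part 1 follows from the definitions, the bound $b_k^2\le(k+2)\omega_k^2G^2$, and $\ln(1+y)\ge\max\{y\ln2,\,y/(1+y)\}$ on $[0,1]$.

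For $d>0$, (1) shows that $\hat d_k\le d$ is equivalent to $r_k\le d+\sqrt{d^2+V_k}$, and likewise for equality. This gives the first claim of part 2. It also gives the second, because $r_{k+1}\le r_k+d_k\le2d_k+\sqrt{4d_k^2+V_{k+1}}$. The third follows from $\hat d_i\le r_i/2$.

For part 3, note that $\tilde b_{i+1}\ge b_i$. Hence $\sum_{i=j}^kh_i\le\ln(b_k^2/\tilde b_j^2)$ and $\sum_{i=j}^{k-1}h_i\le\ln(\tilde b_k^2/\tilde b_j^2)$. Now use $\tilde b_j\ge\omega_jG$ and $\omega_k/\omega_j\le d_k/d_j$.

For part 4, the indices $k<t$ with $d_k\in(2^{-i-1}d_t,2^{-i}d_t]$ form an interval, on which $\sum h_k\le\ell$ by part 3. Summing over $i\ge0$ gives the first bound. Parts 1 and 2 give the other two.

Finally, $Z_{k+1}-Z_k=-2\eta_k\langle g_k,x_k-x^*\rangle$, and $\tilde\eta_k-\eta_k=\tilde\eta_k(1-e^{-h_k/2})\le\tilde\eta_kh_k/2$. ∎

The next lemma is a standard exponential inequality.

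**Lemma A.2.** *Let $\theta>0$, and let $X_k$ be $\mathcal F_{k+1}$-measurable with $\theta|X_k|\le1/2$. With probability at least $1-\delta$, for all $n$,*
$$
\sum_{k<n}\big(X_k-\mathbb E_kX_k-\theta X_k^2\big)\le\frac{\ln(1/\delta)}\theta.
$$

*Proof.* Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\mathbb E_ke^{\theta X_k-\theta^2X_k^2}\le e^{\theta\mathbb E_kX_k}$. The exponential of $\theta$ times the sum is therefore a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

The last lemma is a pigeonhole argument of the kind used in the deterministic analyses.

**Lemma A.3.** *In the setting of Lemma A.1, let $n=1+\lfloor\log_2(d_T/d_0)\rfloor$. There are $0\le j<t\le T$ with $t-j\ge T/n$ and $d_t\le4d_j$.*

*Proof.* The nondecreasing sequence $\lfloor\log_2(d_k/d_0)\rfloor$, $k<T$, takes at most $n$ values. It is thus constant on some interval $[j,t)$ of length at least $T/n$. Then $d_t\le2d_{t-1}\le4d_j$. ∎

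## B Missing Proofs from Section 2

Throughout this appendix, $x_0=d_0=G=1$ and $x^*=0$. We will use Theorem 3.1, whose proof in Appendix C does not depend on this appendix.

### B.1 Failure When a Rare Sample Does Not Arrive

Let $20/T\le\varepsilon\le T^{-1/2}$, $p\in(0,1)$ and $\Lambda=e^{\varepsilon T/20}$. Consider
$$
F(x,\xi)=\begin{cases}\varepsilon(\Lambda-x)^+&\text{with probability }1-p,\\ (2\varepsilon/p)|x|&\text{with probability }p.\end{cases}\tag{2}
$$
For the first loss we use the subgradient $0$ at $x=\Lambda$. The objective satisfies $f(x)-f(0)\ge\varepsilon|x|$.

**Lemma B.1.** *If the first $T$ samples are all of the first kind, then $\tau=T$ and $f(\bar x_T)-f_*\ge e^{\varepsilon T/20}/T$.*

*Proof.* We have $g_k=-\varepsilon$ while $x_k<\Lambda$, and $g_k=0$ afterwards. Since $\varepsilon^2T\le1$, it follows that $d_k/\sqrt2\le\eta_k\le d_k$.

All steps point to the right, so $x_k=1+r_k$ and $V_k\le\varepsilon d_kr_k$. By (1), $d_k\ge(r_k-\varepsilon d_k)/2$. Hence $r_k\le3d_k$ and $x_k\le4d_k$. While $x_k<\Lambda$, this gives $x_{k+1}\ge(1+\varepsilon/6)x_k\ge e^{\varepsilon/7}x_k$. The level $\Lambda$ is therefore reached at a time $k_*\le\lceil7T/20\rceil\le T/2$. From then on, $x_k$ and $d_k$ are constant.

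For $t\le k_*$ we have $S_t=r_t/\varepsilon$, so $d_t/S_t\ge\varepsilon/3>6/T$. For $t\ge k_*$ the ratio strictly decreases, and $d_T/S_T\le2\sqrt2/T$. Thus $\tau=T$.

The indices $k\ge k_*$ carry weight at least $Td_T/(2\sqrt2)$, and the others carry at most $Td_T/2$. Hence $\bar x_T\ge\Lambda/3$, and the error is at least $\varepsilon\Lambda/3\ge\Lambda/T$. ∎

**Proof of Theorem 2.2.** Take $p=1/(2T)$ and $\varepsilon=T^{1/q-1}/8$ in (2). Then $20/T\le\varepsilon\le T^{-1/2}$, and $\mathbb E_k|g_k|^q\le\varepsilon^q+(2\varepsilon)^q(2T)^{q-1}\le1$. The event in Lemma B.1 has probability $(1-p)^T\ge1/2$. ∎

### B.2 Failure under Coin-Flip Noise

Let $F(x,1)=|x|$ and $F(x,-1)=-x$. Under $\mathbb P_\varepsilon$, the samples equal $1$ with probability $(1+\varepsilon)/2$ and $-1$ otherwise. Then $f(x)=\max\{-x,\varepsilon x\}$. The oracle returns
$$
g_k=\xi_k\ \text{ if }x_k>0,\qquad g_k=-1\ \text{ if }x_k\le0.
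$$
The trajectory is a function of the samples and does not otherwise depend on $\varepsilon$. In this subsection we work under $\mathbb P_0$.

Since $|g_k|=1$, both $b_k$ and $\eta_k$ are $\mathcal F_k$-measurable. Moreover,
$$
\frac{d_k}{\sqrt{k+2}}\le\eta_k\le\min\Big\{d_k,\frac{d_k^2}{\sqrt{k+2}}\Big\},\qquad x_{k+1}\ge-\max_{i\le k}\eta_i.\tag{3}
$$
In particular, $V_k\ge\sum_{i<k}1/(i+2)\to\infty$. We set $V_\infty=\infty$.

**Lemma B.2.** *Condition on any history up to a time $\nu$. Let $a\ge d_\nu$, $\sigma=\min\{k:d_k>a\}$ and $A=a^2+V_\nu$. There is an absolute constant $C_0\ge1$ such that $\mathbb P_0\{V_\sigma\ge v\}\le C_0A/v$ for all $v>0$.*

*Proof.* We may assume $v\ge A$. Let $\rho=\sigma\wedge\min\{k:V_k\ge v\}$, which is a bounded stopping time. Put
$$
\mu(v)=\mathbb E\sqrt{V_\sigma\wedge v},\qquad A'=A+a\mu(v).
$$
We have $\eta_k\le a$ for $k<\rho$, $d_\rho\le2a$, and $V_\rho\le(V_\sigma\wedge v)+a^2\le2v$. By (3) and Lemma A.1(2),
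$$
-a\le x_k\le5a+\sqrt{V_k}\qquad(k\le\rho).\tag{4}
$$
All sums below run over $\nu\le k<\rho$.

*First moment.* Define
$$
U=\sum\eta_k\mathbf 1\{x_k\le0\}=x_\rho-x_\nu+\sum\eta_k\xi_k\mathbf 1\{x_k>0\}.
$$
The last sum has mean zero and second moment at most $2v$. By (4), $\mathbb EU\le7a+\mu(v)$ and $\mathbb EU^2\le Cv$.

For $Z_k=x_k^2-V_k$ we have $Z_\rho=Z_\nu+M-N$, where
$$
M=-2\sum\eta_k\xi_kx_k^+,\qquad N=2\sum\eta_kx_k^-\in[0,2aU].
$$
Since $\mathbb EM=0$, we get $-\mathbb EZ_\rho\le V_\nu+2a\,\mathbb EU\le CA'$. By (4), $Z_\rho^+\le25a^2+10a\sqrt{V_\rho}$. Therefore
$$
\mathbb E|Z_\rho|=2\mathbb EZ_\rho^+-\mathbb EZ_\rho\le CA'.
$$

*Second moment.* Since $|Z_\rho|\le Cv$, we have $\mathbb EZ_\rho^2\le CvA'$. Also $|Z_\nu|\le CA$ and $\mathbb EN^2\le Ca^2v$. Hence
$$
4\,\mathbb E\sum\eta_k^2(x_k^+)^2=\mathbb EM^2\le CvA'.
$$
Whatever the sign of $x_k$,
$$
\mathbb E_k(x_{k+1}^+)^4\le(x_k^+)^4+6\eta_k^2(x_k^+)^2+\eta_k^4.
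$$
Sum this, and use $x_\nu^4\le CA^2$, $\sum\eta_k^4\le2a^2v$ and $x_\rho\ge-a$. We obtain $\mathbb Ex_\rho^4\le CvA'$. As $V_\rho=x_\rho^2-Z_\rho$, it follows that $\mathbb EV_\rho^2\le CvA'$.

The events $\{V_\sigma\ge v\}$ and $\{V_\rho\ge v\}$ coincide. Markov's inequality now gives an absolute constant $C_1\ge1$ with
$$
\mathbb P_0\{V_\sigma\ge v\}\le\frac{C_1\sqrt A\,(\sqrt A+\mu(v))}{v}\qquad(v\ge A).\tag{5}
$$

*Bounding $\mu$.* Write $\mu(v)=\int_0^v\mathbb P_0\{V_\sigma\ge s\}\,ds/(2\sqrt s)$. Bound the probability by $1$ for $s\le4C_1^2A$, and by (5) for larger $s$. Since $\mu$ is nondecreasing,
$$
\mu(v)\le2C_1\sqrt A+\tfrac12\big(\sqrt A+\mu(v)\big).
$$
As $\mu(v)$ is finite, $\mu(v)\le C\sqrt A$. Substituting this into (5) finishes the proof. ∎

Put $B=1000C_0$, and call a time $k$ *fresh* if $V_k\le Bd_k^2$. Time $0$ is fresh.

**Lemma B.3.** *Condition on any history up to a fresh time $\nu$. Let $m$ be an integer with $4^m\ge B$, and let $\sigma=\min\{k:d_k>2^md_\nu\}$. With probability at least $0.99$, the time $\sigma$ is fresh and*
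$$
\ln\frac{\sigma+2}{\nu+2}\le C_2\,m\ln m,
$$
*where $C_2\ge1$ is an absolute constant.*

*Proof.* Put $\sigma_0=\nu$. For $1\le j\le m$, let $a_j=2^jd_\nu$, $\sigma_j=\min\{k:d_k>a_j\}$ and $Y_j=V_{\sigma_j}/a_j^2$. By Lemma B.2,
$$
\mathbb P_0\{Y_j\ge y\}\le C_0(1+B4^{-j})/y.
$$
In particular, $Y_m<B$ except with probability $0.002$. In that case $\sigma=\sigma_m$ is fresh.

For $\sigma_{j-1}\le k<\sigma_j$, (3) gives $\eta_k^2\ge a_j^2/(4(k+2))$. Hence
$$
\ln\frac{\sigma+2}{\nu+2}\le\sum_{\nu\le k<\sigma}\frac1{k+2}\le4\sum_{j=1}^mY_j.
$$
Let $C_3=C_0(1+B)$ and $y_*=250C_3m$. Except with probability $0.004$, all $Y_j$ are at most $y_*$. Also $\mathbb E[Y_j\wedge y_*]\le1+C_3\ln y_*$. By Markov's inequality, $\sum_j(Y_j\wedge y_*)\le250m(1+C_3\ln y_*)$ except with probability $0.004$. A union bound completes the proof. ∎

The next lemma shows that the iterates place little weight near the minimizer.

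**Lemma B.4.** *Let $T$ exceed a sufficiently large absolute constant. Put $k_1=\lceil2T^{1/8}\rceil$ and $\zeta=T\wedge\min\{k:d_k>T^{0.01}\}$. Then $\eta_k\le1$ and $x_k\ge-1$ for $k_1\le k<\zeta$. For every $\Lambda\ge1$ and $t\ge1$,*
$$
O_t:=\sum_{k_1\le k<t\wedge\zeta}\eta_k\mathbf 1\{x_k\le\Lambda\}\qquad\text{satisfies}\qquad\mathbb EO_t\le C\Lambda\ell\sqrt t.
$$

*Proof.* By (3), $\eta_k\le1$ for $T^{0.04}\le k<\zeta$. Suppose that $x_k\le0$ with $k_1\le k<\zeta$, and let $j<k$ be the last index with $x_j>0$. Then $x_k\ge-\eta_j+(k-j-1)/\sqrt{k+1}$. If $j<T^{0.04}$, the right side is positive for large $T$, because $\eta_j\le T^{0.01}$. This is impossible, so $j\ge T^{0.04}$ and $x_k\ge-1$.

Split $[k_1,t\wedge\zeta)$ into maximal intervals on which $\lfloor\log_2d_k\rfloor$ and $\lfloor\log_2b_k\rfloor$ are constant. There are at most $C\ell$ intervals, and their endpoints are stopping times. Fix one of them, $[s,s')$, and condition on $\mathcal F_s$. Sums below run over this interval. On it, $\eta_k\ge\eta_s/2$ and
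$$
\sum\eta_k^2\le4d_s^2\ln\big(b_{s'-1}^2/\tilde b_s^2\big)\le4d_s^2\ln8\le9d_s^2.
$$
The process $\big((x_k-x_s^+)^+\big)^2$ starts at zero, and its conditional expected increment is at most $\eta_k^2$. Therefore $\mathbb E(x_{s'}-x_s)^+\le3d_s+1\le4d_s$.

Let $\psi(x)=(x+1)^2/2$ for $x\le\Lambda+1$, continued by its tangent line for larger $x$. This function is convex. On $[-1,\infty)$ it is nondecreasing and $3\Lambda$-Lipschitz. Checking the cases $x_k\in[-1,0]$, $x_k\in(0,\Lambda]$ and $x_k>\Lambda$ gives
$$
\mathbb E_k\psi(x_{k+1})-\psi(x_k)\ge\tfrac12\eta_k^2\,\mathbf 1\{x_k\le\Lambda\}.
$$
Thus $\mathbb E\sum\eta_k^2\mathbf 1\{x_k\le\Lambda\}\le24\Lambda d_s$, and
$$
\mathbb E\sum\eta_k\mathbf 1\{x_k\le\Lambda\}\le48\Lambda d_s/\eta_s\le48\Lambda\sqrt{t+1}.
$$
Summing over the intervals proves the claim. ∎

### B.3 Proof of Theorem 2.1

Put $c_1=1/(16C_2)$ and $c_2=(c_1\ln2)/4$. We choose a sufficiently small absolute constant $c_0$, and then a sufficiently large $T_0$.

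**Case 1: $L\le c_0\ell$.** We use the problem of Appendix B.2, at first under $\mathbb P_0$. Let $Q=e^{c_2\Psi}$ and $\Lambda=\sqrt Q$. We consider three events.

*The estimate becomes large early.* Put $n=\lceil L\rceil\le2.5L$, $y=\ell/n$ and $m=\lfloor c_1y/\ln y\rfloor$. For small $c_0$ and large $T$, we have
$$
4^m\ge B,\qquad C_2\,nm\ln m\le\frac\ell{16}\le\frac{\ln T}8,\qquad nm\ge\frac{c_1\ell}{2\ln(2+\ell/L)}\ge\frac{c_1\Psi}4.
$$
Apply Lemma B.3 $n$ times in succession, starting from time $0$. With probability at least $0.99^n\ge\delta^{0.03}$, we get $d_{k_1}\ge2^{nm}\ge Q$.

*The estimate does not become too large.* Under $\mathbb P_0$ the objective is $x^-$, and Theorem 3.1 applies with $D=1$. Replacing $\delta$ by $\delta/20$ changes $\Psi$ by at most a constant factor. Also $\Psi/\ell\le c_0+1/\ln(2+1/c_0)$. For small $c_0$, we therefore have $d_T\le T^{0.01}$ except with probability $\delta/20$.

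*Little weight lies below $\Lambda$.* Apply Lemma B.4 and Markov's inequality at every power of two $t\le2T$, with threshold $Q\sqrt t/100$. Since $O_t$ is nondecreasing, $O_t\le Q\sqrt t/70$ for all $t\le T$, except with probability $C\ell^2e^{-c_2\Psi/2}$. For small $c_0$ we have $c_2\Psi/4\ge L$. Moreover, $\Psi\ge\ell/\ln(2+2\ell)$. The failure probability is thus at most $\delta/20$ for large $T$.

The three events hold together with probability at least $\delta^{0.03}-\delta/10\ge0.9\delta^{0.03}$. Assume that they do, so that $\zeta=T$. For $T^{0.4}\le t\le T$, (3) gives
$$
S_t\ge\frac{Q(t-k_1)}{\sqrt{t+1}}\ge\frac{Q\sqrt t}2,\qquad\text{and hence}\qquad O_t\le0.03S_t.
$$
Both $\sum_{k<k_1}\eta_k$ and $\sum_{k<k_1}\eta_kx_k^-$ are at most $k_1T^{0.02}\le0.01S_t$. Since $x_k\ge-1$ for $k_1\le k<T$, we conclude that
$$
\bar x_t\ge0.96\Lambda-0.04\ge\Lambda/2.
$$
This range of $t$ includes $\tau$, because $1/\tau\le d_\tau/S_\tau\le d_T/S_T\le2T^{-0.49}$. The event $E=\{\min(\bar x_\tau,\bar x_T)\ge\Lambda/2\}$ therefore satisfies $\mathbb P_0(E)\ge0.9\delta^{0.03}$.

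Now take $\varepsilon=1/(10\sqrt T)$. On the first $T$ samples, the second moment of $d\mathbb P_0/d\mathbb P_\varepsilon$ under $\mathbb P_\varepsilon$ equals $(1-\varepsilon^2)^{-T}\le1/0.99$. By the Cauchy–Schwarz inequality,
$$
\mathbb P_\varepsilon(E)\ge0.99\,\mathbb P_0(E)^2\ge0.8\,\delta^{0.06}>\delta.
$$
On $E$, both errors are at least $\varepsilon\Lambda/2$, which exceeds $e^{c_2\Psi/4}/\sqrt T$ for large $T$.

**Case 2: $c_0\ell<L\le100\ell$.** Apply Case 1 with $\delta'=e^{-c_0\ell}>\delta$. It gives an error of at least $e^{c_2c_0\ell/4}/\sqrt T$ with probability greater than $\delta$. This suffices, because $\Psi\le102\ell$.

**Case 3: $100\ell<L\le\sqrt T$.** Use (2) with $\varepsilon=L/(5T)$ and $p=2\varepsilon$. The sample losses are $1$-Lipschitz. The event in Lemma B.1 has probability $(1-2\varepsilon)^T\ge e^{-4\varepsilon T}>\delta$. On it, the error is at least $e^{L/100}/T\ge e^{L/200}/\sqrt T$. Since $\Psi\le2L$, the proof is complete. ∎

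## C Missing Proofs from Section 3

### C.1 Technical Lemmas

In this subsection and the next, Assumptions 1.1 and 1.2 hold. Let $\nu=\min\{k:d_k\ge100D\}$. By Lemma A.1(2), $d_{\nu\wedge T}\le200D$. Put
$$
H_k=\sum_{\nu\le i<k}h_i,\qquad K=50\ln(3/\delta)+\ln(12\ell).
$$
The first lemma shows that $\ln d_k^2$ grows more slowly than $H_k$. This makes the dependence of $\eta_k$ on $g_k$ negligible after a short time. The proof uses a pathwise maximal inequality of the type studied by Acciaio et al. (2013).

**Lemma C.1.** *With probability at least $1-\delta/3$, for all $\nu\le k\le T$,*
$$
\ln\frac{d_k^2}{d_\nu^2}\le0.8H_k+K,\qquad H_k\le5(\ell+K),\qquad w_k^2\le e^{K-0.2H_k}.
$$

*Proof.* Let $\bar R_k=\max\{100D,R_0,\dots,R_k\}$. By Lemma A.1(2), $d_k\le0.505\bar R_k$. The potential $\Phi_k=\ln\bar R_k^2+R_k^2/\bar R_k^2$ satisfies
$$
\Phi_{k+1}-\Phi_k\le\frac{R_{k+1}^2-R_k^2}{\bar R_k^2}.
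$$
This is an equality if $R_{k+1}\le\bar R_k$, and otherwise it follows from $1+\ln y\le y$.

Put $X_k=-2\tilde\eta_k\langle g_k,x_k-x^*\rangle\mathbf 1\{k\ge\nu\}/\bar R_k^2$. By Lemma A.1(1) and (5), for $k\ge\nu$,
$$
\Phi_{k+1}-\Phi_k\le X_k+(0.505+0.505^2)h_k\le X_k+0.77h_k.
$$
Convexity gives $\mathbb E_kX_k\le0$. Also $|X_k|\le1.01u_k$, so $X_k^2\le1.5h_k$. Lemma A.2 with $\theta=1/50$ shows that, with probability at least $1-\delta/3$,
$$
\Phi_k-\Phi_\nu\le0.8H_k+50\ln(3/\delta)\qquad(k\ge\nu).
$$
If $\nu\le T$, then $\bar R_\nu\le4\sqrt\ell\,d_\nu$ by Lemma A.1(4). Hence
$$
\frac{d_k^2}{d_\nu^2}\le4.1\,\ell\,\frac{\bar R_k^2}{\bar R_\nu^2}\le4.1\,\ell\,e^{1+\Phi_k-\Phi_\nu},
$$
which proves the first bound. Lemma A.1(3) then gives $H_k\le\ell+0.8H_k+K$ and $w_k^2\le e^{0.8H_k+K-H_k}$. These are the other two bounds. ∎

Put $w_*=(3\ell)^{-3/2}/144$. The next lemma is the key estimate.

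**Lemma C.2.** *Let $\sigma$ be a stopping time. Condition on $\mathcal F_\sigma$, and suppose that $\sigma\le T$ is a record time with $d_\sigma\ge100D$. Let $\sigma'=\min\{k:d_k\ge4d_\sigma\}$. Define $\Gamma=\sum_{\sigma\le k<\sigma'}h_k$ if $\sigma'\le T$ and $w_k\le w_*$ for all $\sigma\le k<\sigma'$. Otherwise define $\Gamma=\infty$. Then*
$$
\mathbb P\{\Gamma>s\}\ge c/s\qquad\text{for }1\le s\le3\ell.
$$

*Proof.* Write $d=d_\sigma$, $r=r_\sigma$ and $z=dr$. Let $\rho$ be the first $k\ge\sigma$ at which one of the following holds:
$$
d_k\ge4d,\qquad\sum_{\sigma\le i<k}h_i>s,\qquad w_k>w_*,\qquad k=T.
$$
The event $E=\{d_\rho\ge4d\}$ contains $\{\Gamma\le s\}$. It suffices to show that $p:=\mathbb P(E^c)\ge c/s$, and we may assume $p\le1/2$.

Consider a record time $k$ with $d_k\ge100D$. There $r_k=d_k+\sqrt{d_k^2+V_k}\ge2d_k$ and $r_k^2-V_k=2d_kr_k$. Also $|R_k^2-r_k^2|\le D(2r_k+D)\le d_kr_k$. Thus $d_kr_k\le Z_k\le3d_kr_k$. On $E$, the time $\rho$ is a record time and $r_\rho\ge r$, so
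$$
Z_\rho-Z_\sigma\ge4z-3z=z\qquad\text{on }E.\tag{6}
$$

All sums below run over $\sigma\le k<\rho$. We have $\sum h_k\le s+\ln2\le2s$, so $V_\rho-V_\sigma\le32d^2s$. For these $k$, Lemma A.1(2) gives
$$
R_k\le D+8d+\sqrt{V_\sigma}+6d\sqrt s\le6(r+d\sqrt s)\le9r\sqrt s.\tag{7}
$$
Consequently, $\sum|e_k|\le4d\cdot9r\sqrt s\cdot w_*\cdot2s\le z/2$.

Let $X_k=-2\tilde\eta_k\langle g_k,x_k-x^*\rangle$ and $Y=\sum X_k$. Then $\mathbb E_kX_k\le0$ and $Y\ge Z_\rho-Z_\sigma-z/2$. By (6), $Y\ge z/2$ on $E$. There are two cases.

*Suppose that $d\sqrt s\le r$.* By (7), $R_k\le12r$, so $|X_k|\le96zu_k$. The stopped martingale $M=\sum(X_k-\mathbb E_kX_k)$ satisfies $M\ge Y$, $\mathbb EM=0$ and $\mathbb EM^2\le\mathbb E\sum X_k^2\le Cz^2s$. Hence
$$
z/4\le\mathbb E[M\mathbf 1_E]=-\mathbb E[M\mathbf 1_{E^c}]\le\sqrt{Cz^2sp},
$$
which gives $p\ge c/s$.

*Suppose that $d\sqrt s>r$.* Since $z\ge2d^2$, we always have
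$$
Z_\rho-Z_\sigma\ge-R_\sigma^2-(V_\rho-V_\sigma)\ge-2r^2-32d^2s\ge-17zs.
$$
Thus $Y\ge-18zs$, and $0\ge\mathbb EY\ge z/4-18zsp$. Again $p\ge c/s$. ∎

### C.2 Unmodified Methods: Proof of Theorem 3.1

**Bound on $d_T$.** Let $\mathcal E$ be the event of Lemma C.1. If $\nu\ge T$, then $d_T\le200D$. If $L\ge\ell$, the first two bounds of that lemma already give $\ln(d_T/D)\le CL$ on $\mathcal E$. So let $L<\ell$. Then $H_T\le C_4\ell$ on $\mathcal E$, for an absolute constant $C_4$.

Define
$$
\sigma_0=\min\{k\ge\nu:H_k\ge5K+10\ln(1/w_*)\},\qquad\sigma_{j+1}=\min\{k:d_k\ge4d_{\sigma_j}\}.
$$
On $\mathcal E$ we have
$$
\ln(d_{\sigma_0\wedge T}/D)\le C(L+\ln\ell),\qquad w_k\le w_*\ \text{ for }\sigma_0\le k\le T.\tag{8}
$$
For $j\ge1$, let $\Gamma_j$ be the variable of Lemma C.2 with $\sigma=\sigma_j$. Put $\Gamma_j=\infty$ if $\sigma_j>T$. Let $m=2+\ell/L$, so that $3\le m\le3\ell$. Lemma C.2 gives
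$$
\mathbb E\big[1-e^{-\Gamma_j/m}\,\big|\,\mathcal F_{\sigma_j\wedge T}\big]\ge\int_1^m\frac cs\,\frac{e^{-s/m}}m\,ds\ge\frac{c_3\ln m}m
$$
for an absolute constant $c_3>0$. Each $\Gamma_j$ is $\mathcal F_{\sigma_{j+1}\wedge T}$-measurable. Iterated conditioning and Markov's inequality therefore yield
$$
\mathbb P\Big\{\sum_{j=1}^J\Gamma_j\le C_4\ell\Big\}\le\exp\Big(\frac{C_4\ell-c_3J\ln m}m\Big).
$$
Since $m\ln(3/\delta)\le9\ell$, this is at most $\delta/3$ for $J=\lceil(C_4+9)\ell/(c_3\ln m)\rceil$.

If $\mathcal E$ holds and $\sigma_{J+1}\le T$, then (8) implies $\sum_{j=1}^J\Gamma_j\le H_T\le C_4\ell$. So with probability at least $1-2\delta/3$, the event $\mathcal E$ holds and $\sigma_{J+1}>T$. Since $d_{\sigma_{j+1}}\le8d_{\sigma_j}$, we then have
$$
d_T\le8^{J+1}d_{\sigma_0\wedge T}\le De^{C\Psi}.\tag{9}
$$

**Bound on the error.** Put $\kappa_k=d_k(D+3\sqrt\ell\,d_k)$ and $\kappa_{-1}=0$. This sequence is nondecreasing, $\kappa_k$ is $\mathcal F_k$-measurable, and $d_kR_k\le\kappa_k$ for $k\le T$. For $k<T$, let $X_k=-\tilde\eta_k\langle g_k,x_k-x^*\rangle/\kappa_k$, so that $|X_k|\le u_k\le1$.

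Apply Lemma A.2 with $\theta=1/2$ from each starting index $j<T$. With probability at least $1-\delta/3$,
$$
\sum_{j\le k<t}\big(X_k-\mathbb E_kX_k-\tfrac12X_k^2\big)\le2\ln(3T/\delta)\qquad(0\le j<t\le T).
$$
We now sum by parts, as in Ivgi et al. (2023). Multiplying by $\kappa_j-\kappa_{j-1}\ge0$ and summing over $j<t$ gives
$$
-\sum_{k<t}\kappa_k\mathbb E_kX_k\le-\sum_{k<t}\kappa_kX_k+\frac12\sum_{k<t}\kappa_ku_k^2+2\kappa_t\ln(3T/\delta).
$$
By convexity and $\tilde\eta_k\ge\eta_k$, the left side is at least $S_t(f(\bar x_t)-f_*)$. By Lemma A.1(5) and the Cauchy–Schwarz inequality,
$$
-\sum_{k<t}\kappa_kX_k=\frac{Z_0-Z_t}2+\frac12\sum_{k<t}e_k\le Dr_t-\frac{r_t^2-V_t}2+\frac12\sum_{k<t}\kappa_kh_k.\tag{10}
$$
Lemma A.1(1) and (4) bound each of $Dr_t$, $V_t$, $\sum\kappa_kh_k$ and $\sum\kappa_ku_k^2$ by $C\ell\kappa_t$. Together with (9), this shows that with probability at least $1-\delta$,
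$$
f(\bar x_t)-f_*\le\frac{C(\ell+L)\kappa_t}{S_t}\le De^{C\Psi}\frac{d_t}{S_t}\qquad(1\le t\le T).\tag{11}
$$

**The two outputs.** By Lemma A.1(1), $S_t\ge td_0/(G\sqrt{t+1})$. With (9) and (11), this proves the last claim of the theorem.

For the selected average, take $j,t,n$ from Lemma A.3. For either method, $S_t\ge(t-j)d_j/(G\sqrt{T+1})$, so
$$
d_\tau/S_\tau\le d_t/S_t\le CGn/\sqrt T.
$$
For Prodigy, $b_k^2\le2G^2\sum_{i<t}d_i^2$ for all $k<t$. Hence
$$
S_t\ge\frac1G\Big(\frac12\sum_{k<t}d_k^2\Big)^{1/2}\ge\frac{d_j}G\sqrt{\frac T{2n}},\qquad\text{so}\qquad\frac{d_\tau}{S_\tau}\le CG\sqrt{\frac nT}.
$$
Finally, $n\le C\Psi\log_2(2D/d_0)$ by (9). Substituting into (11) completes the proof. ∎

### C.3 Methods with Clipping: Proof of Theorem 3.3

Write $\tilde g_k=\mathrm{clip}(g_k,\lambda)$. Appendix A applies with $\tilde g_k$ and $G'$ in place of $g_k$ and $G$. Assumption 1.3 gives
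$$
\mathbb E_k\|\tilde g_k\|^2\le\lambda^{2-\alpha}G^\alpha=\frac{\lambda^2L_1}T,\qquad\|\mathbb E_k(g_k-\tilde g_k)\|\le\frac{G^\alpha}{\lambda^{\alpha-1}}=\frac{\lambda L_1}T.
$$
Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_{k<T}\|\tilde g_k\|^2/\lambda^2\big)\le e^{2L_1}$. Thus $\sum_{k<T}\|\tilde g_k\|^2\le3\lambda^2L_1$ with probability at least $1-\delta/3$. On this event, for $k<T$ and $t\le T$,
$$
\sum_{k<T}u_k^2\le\frac3{2500L_1},\qquad\eta_k\ge\frac{d_k}{2G'},\qquad V_t\le\frac{d_t^2}{500},\qquad r_t\le3d_t.
$$

Now put $\kappa_k=d_k(D+\max_{i\le k}r_i)$ and $X_k=-\tilde\eta_k\langle\tilde g_k,x_k-x^*\rangle/\kappa_k$. Then $|X_k|\le u_k\le1/(50L_1)$. Apply Lemma A.2 to $X_k$ and to $-X_k$, with $\theta=25L_1$ and failure probability $\delta/3$ each. With probability at least $1-\delta$, the preceding bounds hold and
$$
\max_{n\le T}\Big|\sum_{k<n}(X_k-\mathbb E_kX_k)\Big|\le0.03+0.04=0.07.
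$$
Summation by parts gives $\big|\sum_{k<t}\kappa_k(X_k-\mathbb E_kX_k)\big|\le0.14\kappa_t$. The clipping bias contributes at most $\sum_{k<t}\tilde\eta_kR_k\lambda L_1/T\le0.02\kappa_t$. Inequality (10) holds with the present $\kappa_k$ and $X_k$, and $\kappa_t\le d_t(D+3d_t)$. Therefore, for all $1\le t\le T$,
$$
0\le S_t\big(f(\bar x_t)-f_*\big)\le Dr_t-\frac{r_t^2-V_t}2+0.2\,d_t(D+3d_t).\tag{12}
$$

Suppose that $t\le T$ is a record time with $d_t>2D$. Then $r_t^2-V_t=2d_tr_t$ and $r_t\ge2d_t$. The right side of (12) is at most $-d_t^2+0.7d_t^2<0$, a contradiction. Hence $d_T\le2D$, and the right side of (12) is at most $5Dd_t$ for every $t\le T$.

By Lemma A.3 and $\eta_k\ge d_k/(2G')$, we have $d_\tau/S_\tau\le8G'\log_2(4D/d_0)/T$. Since $G'/T=50G(L_1/T)^{1-1/\alpha}$, the theorem follows. ∎
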